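\documentclass[12pt,a4paper]{amsart}
\usepackage[margin=.8in]{geometry}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Ov}{\mathscr{O}}
\newcommand{\la}{\lambda}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dbar}{\bar\partial}
\newcommand{\TV}{d_{\mathrm{TV}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}

\title{On telling induced outliers from conditioned ones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An outlier of a complex Ginibre matrix can be obtained by conditioning, or induced by a rank-one perturbation of fixed strength in a uniformly random direction. Its diagonal overlap is larger in the second case, by a limiting factor $\kappa>1$. We ask whether the bulk knows which of the two took place, and answer for two observations.
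\begin{enumerate}
\item The bulk eigenvalues never decide: their two laws are mutually contiguous.
\item The bulk eigenvalues with their right eigenvectors decide, with probability tending to one, if and only if $\kappa\ge2$. For a Hermitian perturbation of strength $t>1$, this means $t\le\sqrt2$.
\end{enumerate}
In both cases the limiting total variation distance is an explicit function of the overlaps. The first answer follows from a result on any fixed finite-rank perturbation with outliers and no eigenvalue on the unit circle: given the outliers, the bulk is an explicit determinantal Coulomb gas, up to a mean error $O(N^{-1/2})$ in total variation.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

How much of the stability of an eigenvalue can be read from the rest of the spectrum? The sensitivity of a simple eigenvalue $\la_i$ is measured by its diagonal overlap \cite{CM}
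$$\Ov_{ii}=\|L_i\|^2\|R_i\|^2,$$
where $L_i,R_i$ are left and right eigenvectors with $\langle L_i|R_i\rangle=1$. For an $N\times N$ complex Ginibre matrix $G$, with entries of variance $1/N$, the law of $\Ov_{ii}$ given the spectrum depends only on the distances from $\la_i$ to the other eigenvalues \cite{BD}.

Dubach, Fares and Thomas \cite{DFT} computed the overlap of an outlier located at $\theta$, $|\theta|>1$. It converges to
$$q=\frac{|\theta|^2}{|\theta|^2-1}$$
when $G$ is conditioned to have this eigenvalue, and to $q^2$ when the outlier is induced by a Hermitian rank-one perturbation. Both spectra look like the circular law with one more point. This raises a question which does not seem to have been asked: \emph{is the origin of the outlier, and hence its stability, recorded anywhere in the bulk?}

We fix $\theta$ and $\tau\ge|\theta|$, and compare two unitarily invariant models.
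\begin{itemize}
\item The \emph{conditioned model} is $G$ conditioned on $\{\la_1=\theta\}$.
\item The \emph{induced model} is $G+\tau xy^*$. Here $(x,y)$ is the image, by an independent Haar unitary matrix, of a pair of unit vectors with $\tau y^*x=\theta$. Its eigenvalue of largest modulus is called $\la_1$.
\end{itemize}
The Hermitian case is $\tau=\theta=t$. The comparison of overlaps in \cite{DFT} extends routinely to this family.

\begin{proposition}\label{prop:overlap}
In the induced model, $\Ov_{11}\to\kappa q$ in probability, where
$$\kappa=\frac{\tau^2}{|\theta|^2-1}\ \ge\ q .$$
\end{proposition}

We say that two sequences of laws $P_N,Q_N$ have \emph{separation} $\sigma^2<\infty$ if, under $Q_N$,
$$\log\frac{\dd P_N}{\dd Q_N}\xrightarrow[N\to\infty]{d}\mathcal N(-\sigma^2/2,\sigma^2).$$
By Le Cam's first lemma they are then mutually contiguous: events whose probability tends to zero are the same for both. Their total variation distance tends to $2\Phi(\sigma/2)-1$, where $\Phi$ is the normal distribution function. With equal priors, the best guess between them is thus correct with limiting probability $\Phi(\sigma/2)$.

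\subsection{Organization}
Section \ref{sec:deflation} describes what is left of a perturbed Ginibre matrix when one eigenvalue is removed. In Section \ref{sec:values} we observe the bulk eigenvalues only.

\begin{theorem}[Eigenvalues]\label{thm:values}
For all fixed $\tau\ge|\theta|>1$, the laws of $(\la_2,\dots,\la_N)$ in the induced and conditioned models have separation
$$\sigma_1^2=\log\frac{q^2}{\kappa}+\kappa-1 .$$
\end{theorem}

Consequently, no function of these eigenvalues estimates $\Ov_{11}$ consistently in both models. Theorem \ref{thm:values} comes from a description of the whole bulk, valid in any fixed rank. For a $p\times p$ matrix $A$, set
\begin{equation}\label{eq:H}
H(w)=(A-w)^*(A-w)+(1-|w|^2)I=I+A^*A-\bar wA-wA^* .
\end{equation}
If $A$ has no eigenvalue on the unit circle, then $H$ is positive definite on the closed unit disk, hence on a closed disk of some radius $r>1$.

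\begin{theorem}[The bulk given the outliers]\label{thm:gas}
Let $A$ be a fixed $p\times p$ matrix with no eigenvalue on the unit circle and $k\ge1$ eigenvalues outside it, counted with multiplicity. Fix $r$ as above. Let $z=(z_1,\dots,z_k)$ be the $k$ eigenvalues of largest modulus of $G+(A\oplus0)$, and $P_z$ the conditional law of the others given $z$. Let $\nu_z$ be the probability measure on $D(0,r)^{N-k}$ with density proportional to
$$\prod_{i<j}|\la_i-\la_j|^2\ \prod_i e^{-N|\la_i|^2}\,\frac{\prod_{j=1}^k|\la_i-z_j|^2}{\det H(\la_i)} .$$
Then $\E\,\TV(P_z,\nu_z)\le CN^{-1/2}$, where $C$ depends only on $A$ and $r$.
\end{theorem}

Without the denominator, this is the density of the Ginibre ensemble conditioned on the same outliers. The matrix $A$ need not be diagonalizable.

In Section \ref{sec:vectors} we also observe the bulk eigenvectors, on one side. A transition appears when the induced overlap is twice the conditioned one.

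\begin{theorem}[Eigenvectors]\label{thm:vectors}
Fix $\tau\ge|\theta|>1$, and consider the laws of $(\la_i,\C R_i)_{2\le i\le N}$ in the induced and conditioned models. If $\kappa<2$, they have separation
$$\sigma_2^2=\log\frac{q^2}{\kappa}-\log(2-\kappa).$$
If $\kappa\ge2$, their total variation distance tends to $1$. The same holds with left eigenvectors in place of right ones.
\end{theorem}

The missing line $\C R_1$ would determine $\Ov_{11}$, and so decide for every $\kappa$. In the Hermitian case $\kappa=q$, and the best guess succeeds with the following limiting probabilities.
\begin{center}
\begin{tabular}{l|c|ccc}
Observation & $\sigma^2$ & $t=3$ & $t=3/2$ & $t=\sqrt2$\\ \hline
bulk eigenvalues & $q-1+\log q$ & $0.597$ & $0.722$ & $0.742$\\
with right eigenvectors & $\log\big(q/(2-q)\big)$ & $0.599$ & $0.771$ & $1$
\end{tabular}
\end{center}
We leave $\la_1$ out of the observations because the equality $\la_1=\theta$ would give the answer away. The proofs show that Theorems \ref{thm:values} and \ref{thm:vectors} also hold with $\la_1$ observed, if the conditioning point is drawn from the law of the induced outlier.

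These results should be compared with what is known on finite-rank perturbations. Tao \cite{Tao} located the outliers, and their fluctuations are described in \cite{BGR,BC}. Zhang \cite{Zhang} studied mean overlaps, and Fyodorov \cite{Fyo} the joint density of an eigenvalue and its eigenvector. The closest work to Theorem \ref{thm:gas} is that of Liu and Zhang \cite{LZ}. They write the joint eigenvalue density as an integral over $N\times p$ matrices, and obtain local limits of the correlation functions of fixed order. Theorem \ref{thm:gas} controls all the bulk eigenvalues at once, by an elementary density.

For Hermitian spiked models, Gaussian limits of log-likelihood ratios go back to Onatski, Moreira and Hallin \cite{OMH}. Our proof of Theorem \ref{thm:gas} does not evaluate the likelihood ratio. It computes its logarithmic gradient, and concludes with the Poincar\'e inequality of Chafa\"i \cite{Cha} and Suzuki \cite{Suz}. Theorem \ref{thm:vectors} rests on the fact that removing an induced outlier leaves behind a rank-one perturbation with eigenvalue $1/\bar\theta$. To decide when this perturbation is visible, we adapt the second moment method \cite{MRZ,CL} and conditioning on cycles \cite{Jan,BM}.

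\subsection{Notations and assumptions}
The Hilbert--Schmidt norm is $\|\cdot\|_2$, and $\dbar_i$ is the Wirtinger derivative in $\bar\la_i$. A small matrix added to a large one is padded with zeros. Constants $c,C>0$ do not depend on $N$, which is large. Eigenvalues are listed in uniformly random order unless stated otherwise.

We write $\gamma_n$ for the law, and the density, of an $n\times n$ matrix with i.i.d.\ $\mathcal N_\C(0,1/N)$ entries. Its eigenvalues have law $\mu_n$, with density proportional to $|\Delta(\la)|^2e^{-N\sum|\la_i|^2}$, where $\Delta$ is the Vandermonde determinant. The difference $N-n\ge0$ is always fixed. For a bounded real function $f$, we set
$$S_f=\sum_{i}f(\la_i)-\E_{\mu_n}\sum_if(\la_i),\qquad \mu_n^f=\frac{e^{-S_f}\mu_n}{\E_{\mu_n}e^{-S_f}} .$$
The separation of two sequences of laws is unchanged if each is modified by $o(1)$ in total variation.

Besides the Schur decomposition of $G$ and Gaussian concentration, we use three published facts.
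\begin{enumerate}
\item[(F1)] For fixed $l,m\ge0$, we have $\|G^m\|\le m+2$ with probability tending to one \cite{BY,Tao}, and $N^{-1}\Tr (G^*)^lG^m\to\delta_{lm}$ in probability \cite{HP}.
\item[(F2)] Let $d_N$ be the bounded-Lipschitz distance from the empirical spectral measure to the circular law. For the matrix $G$ and every $s>0$, $\PP(d_N>s)\le e^{-c_sN^2}$ \cite{HP}.
\item[(F3)] For real $f\in C_c^\infty(\C)$, $S_f$ converges under $\mu_N$ to a centered Gaussian of variance
$$\frac1\pi\int_\DD|\dbar f|^2\,\dd^2w+\frac12\sum_{m\in\mathbb Z}|m|\,|\hat f(m)|^2,$$
where $\hat f(m)$ are the Fourier coefficients on the unit circle \cite{RV}. The same holds under $\mu_n$, since a dilation by $\sqrt{n/N}$ is negligible by Lemma \ref{lem:poincare}.
\end{enumerate}

\section{Removing an eigenvalue from a perturbed matrix}\label{sec:deflation}

Let $A$ be as in Theorem \ref{thm:gas}, with eigenvalues $\theta_1,\dots,\theta_k$ outside the unit disk. Let $J$ consist of the first $p$ columns of $I_N$. We put $X=G+JAJ^*$ and $\bR=\bR(w)=(w-G)^{-1}$. Up to conjugation by a Haar unitary matrix, the induced model is the case $p=2$, $A=\tau xy^*$, with fixed $x,y\in\C^2$.

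\begin{lemma}[Location of the spectrum]\label{lem:location}
Fix a small $\delta>0$. Uniformly in $|w|\ge1+\delta$, in probability,
\begin{equation}\label{eq:iso}
J^*\bR^mJ\to w^{-m}I\quad(m=1,2),\qquad J^*\bR^*\bR J,\ \ J^*\bR\bR^*J\to\frac{I}{|w|^2-1}.
\end{equation}
With probability at least $1-e^{-cN}$, the matrix $X$ has $N-k$ eigenvalues in $D(0,1+\delta)$, and the others can be matched with $\theta_1,\dots,\theta_k$ within distance $\delta$.
\end{lemma}

\begin{proof}
We follow \cite{Tao}. Choose $m$ with $m+2<(1+\delta)^m$. By (F1), with probability tending to one, $\bR=\sum_jG^jw^{-j-1}$ converges geometrically and is bounded, uniformly in $|w|\ge1+\delta$. By (F1) and unitary invariance, $J^*(G^*)^lG^jJ\to\delta_{lj}I$, and likewise with $G$ and $G^*$ exchanged. This gives \eqref{eq:iso}. Next,
\begin{gather}
\det(w-X)=\det(w-G)\det(I-J^*\bR JA),\label{eq:sylvester}\\
(w-X)^{-1}=\bR+\bR JA(I-J^*\bR JA)^{-1}J^*\bR .\notag
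\end{gather}
So, with probability at least $1/2$, the eigenvalues are located as claimed, by Rouch\'e's theorem, and $\|(w-X)^{-1}\|\le C$ on $\{|w|\ge1+\delta\}\setminus\bigcup_jD(\theta_j,\delta)$. No eigenvalue can enter this set under a perturbation of norm less than $1/C$. Gaussian concentration concludes.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:overlap}]
We have $\la_1\to\theta$. With $\bR=\bR(\la_1)$, right and left eigenvectors are $\bR Jx$ and $y^*J^*\bR$. By \eqref{eq:iso},
$$\Ov_{11}=\frac{\|\bR Jx\|^2\|y^*J^*\bR\|^2}{|y^*J^*\bR^2Jx|^2}\longrightarrow\frac{|\theta|^4}{(|\theta|^2-1)^2|y^*x|^2}=\kappa q.\qedhere$$
\end{proof}

The identity in the next lemma is classical; see \cite{FK}.

\begin{lemma}[Characteristic polynomials]\label{lem:det}
Let $G'$ have law $\gamma_{N-1}$. For deterministic $M,M'$,
\begin{equation}\label{eq:det}
\E\big[\det(M+G')\,\overline{\det(M'+G')}\big]=\int_0^\infty\det\Big(MM'^*+\frac sN\Big)e^{-s}\,\dd s .
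\end{equation}
Moreover $\E|\det(I-G'/\theta)|^2\to q$. If $z_N\to\theta$ and $B_N\to B$ are deterministic, with $B_N$ of size $p$, then
\begin{equation}\label{eq:factor}
\det\Big(I-\frac{G'+B_N}{z_N}\Big)-\det\Big(I-\frac B\theta\Big)\det\Big(I-\frac{G'}\theta\Big)\xrightarrow{L^2}0 .
\end{equation}
\end{lemma}

\begin{proof}
Expand both determinants in the minors of $G'$. These are orthogonal, and those of size $j$ have second moment $j!/N^j$. The Cauchy--Binet formula gives \eqref{eq:det}. Hence the scalar product of $\det(I-(G'+B)/z)$ and $\det(I-(G'+B')/z')$ equals
$$\int_0^\infty\det\Big(\big(I-\tfrac Bz\big)\big(I-\tfrac{B'}{z'}\big)^*+\frac{s}{Nz\bar z'}\Big)\Big(1+\frac s{Nz\bar z'}\Big)^{N-1-p}e^{-s}\,\dd s .$$
As $N\to\infty$ and $z,z'\to\theta$, this tends to $q\det(I-B/\theta)\overline{\det(I-B'/\theta)}$ by dominated convergence, locally uniformly in $B,B'$. Both limits follow.
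\end{proof}

We now realize $X$ on the probability space of the Schur decomposition. Under $\PP_0$, let $X=U(\Lambda+T)U^*$ with three independent factors: $U$ is Haar unitary, the diagonal $\Lambda$ has law $\mu_N$, and $T$ is strictly upper triangular with $\mathcal N_\C(0,1/N)$ entries. Then $X$ is a Ginibre matrix, and $\Lambda$ lists its eigenvalues in uniformly random order. The perturbed model is
\begin{equation}\label{eq:tilt}
\dd\PP=\exp\big(2N\re\Tr(A^*J^*XJ)-N\|A\|_2^2\big)\,\dd\PP_0 .
\end{equation}
Let $v=Ue_1$, a unit right eigenvector for $\la_1$, and set
$$u=J^*v,\qquad \Sigma_u=(I-uu^*)^{1/2},\qquad A_u=\Sigma_uA\Sigma_u .$$
Note that $\|A_u-A\|_2\le C|u|^2$. Choose measurably a unitary $W_v$ with first column $v$ and $J^*W_v=(u,\Sigma_u,0)$. This is possible because the first $p$ rows of any completion of $v$ are $(u,M)$ with $MM^*=\Sigma_u^2$. Write
\begin{equation}\label{eq:schur}
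W_v^*XW_v=\begin{pmatrix}\la_1&b^*\\0&X'\end{pmatrix}.
\end{equation}
The following computation also underlies \cite[Proposition 1.3]{LZ}.

\begin{lemma}[Deflation]\label{lem:deflation}
Under $\PP$, the density of $(u,\la_1,X')$ on $\{|u|<1\}$ is
\begin{equation}\label{eq:density}
\frac{c_N}{Z}(1-|u|^2)^{N-p-1}e^{N|u|^2-Nu^*H(\la_1)u}\,e^{-N|\la_1|^2}|\det(\la_1-X')|^2\,\gamma_{N-1}(X'-A_u),
\end{equation}
where $c_N\le N^p$ and $Z=\int e^{-N|\la|^2}\E|\det(\la-G')|^2\dd^2\la$. The density $\mathcal L$ of $\Lambda$ with respect to $\mu_N$ is smooth, positive and symmetric, and
\begin{equation}\label{eq:score}
\dbar_1\log\mathcal L=N\,\E[u^*Au\mid\Lambda].
\end{equation}
\end{lemma}

\begin{proof}
Under $\PP_0$, we have $W_v^*U=1\oplus U'$ with $U'$ Haar and independent of $v$. So $v$, $b$ and $(\Lambda,X')$ are independent, and $b$ is Gaussian. The vector $u$ has density $c_N(1-|u|^2)^{N-p-1}$, and $(\la_1,X')$ has density $Z^{-1}e^{-N|\la_1|^2}|\det(\la_1-X')|^2\gamma_{N-1}(X')$.

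In the basis $W_v$, the weight \eqref{eq:tilt} splits into three factors. The first column gives $\exp(2N\re(\bar\la_1u^*Au)-N|Au|^2)=\exp(N|u|^2-Nu^*H(\la_1)u)$. The factor involving $b$ integrates to one. The last factor shifts $\gamma_{N-1}$ by $A_u$. This proves \eqref{eq:density}.

The function $\mathcal L$ is the average of the weight over $U$ and $T$. The exponent depends on $\la_1$ only through $2N\re(\bar\la_1u^*Au)$, which gives \eqref{eq:score}. Symmetry holds because the order of the eigenvalues is still uniform under $\PP$.
\end{proof}

\section{What the bulk eigenvalues know}\label{sec:values}

We put $V=\log\det H$, so that $\dbar V=-\Tr(AH^{-1})$. We first show that $\log\mathcal L$ and $-\sum V(\la_i)$ have nearly the same gradient in the bulk variables. We then turn this into a bound in total variation. Define
$$\varepsilon_i=\dbar_i\log\mathcal L+\dbar V(\la_i)\quad\text{if }|\la_i|\le r,\qquad\varepsilon_i=0\quad\text{otherwise}.$$

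\begin{proposition}[Force on a bulk eigenvalue]\label{prop:force}
For every $i$,
$$|\varepsilon_i|\le CN,\qquad\E|\varepsilon_i|^4\le CN^{-2},\qquad\PP(|\varepsilon_i|>1/6)\le e^{-cN}.$$
\end{proposition}

\begin{proof}
By symmetry we take $i=1$. We work on $\{|\la_1|\le r\}$, where $H(\la_1)\ge cI$. Let $Y$ be the upper left $p\times p$ block of $X'$, and $\eta=\|Y-A\|_2+1/N$.

\emph{Step 1: $\eta$ is small.} Set $m_j=\int_0^\infty(|\la_1|^2+s/N)^je^{-s}\dd s$. Integration by parts gives $m_j\ge(j/N)m_{j-1}$. By \eqref{eq:det}, for fixed $\la_1$ and $u$,
$$\E|\det(\la_1-G'-A_u)|^2\le C(m_{N-1-p}+m_{N-1})\le Cm_{N-1}=C\,\E|\det(\la_1-G')|^2 .$$
In \eqref{eq:density}, integrate out the entries of $X'$ outside $Y$. The squared determinant becomes a nonnegative polynomial of degree at most $2p$ in the real coordinates of $\Xi=\sqrt N(Y-A_u)$. All norms on polynomials of this degree are equivalent, so it is at most $C(1+\|\Xi\|_2)^{2p}$ times its Gaussian mean, which we have just bounded. Also $(1-|u|^2)^{N-p-1}e^{N|u|^2}\le e^{p+1}$.

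After integration over $|\la_1|\le r$, the density of $(u,\Xi)$ is therefore at most $CN^pe^{-cN|u|^2-\|\Xi\|_2^2/2}$. Since $\eta\le N^{-1/2}\|\Xi\|_2+C|u|+1/N$, we obtain
\begin{equation}\label{eq:tail}
\PP(\eta>s,\ |\la_1|\le r)\le Ce^{-cNs^2},\qquad s>0 .
\end{equation}

\emph{Step 2: $u$ is conditionally almost Gaussian.} Given $(\la_1,X')$, the order of $\la_2,\dots,\la_N$ is independent of $u$. By \eqref{eq:density}, the density of $\xi=\sqrt Nu$ given $(\Lambda,X')$ is proportional to $e^{-\xi^*H(\la_1)\xi}e^{\varphi}\one_{|u|<1}$, where
$$\varphi=(N-p-1)\log(1-|u|^2)+N|u|^2+2N\re\Tr\big[(Y-A)^*(A_u-A)\big]-N\|A_u-A\|_2^2 .$$
We have $\varphi\le C\eta|\xi|^2$ for $|u|<1$, and $|\varphi|\le C\eta(|\xi|^2+|\xi|^4)$ for $|u|\le1/2$. For $|u|>1/2$ we have $\eta|\xi|^2\ge1/4$. Hence, for all $\xi\in\C^p$,
$$\big|e^\varphi\one_{|u|<1}-1\big|\le C\eta(|\xi|^2+|\xi|^4)e^{C\eta|\xi|^2}.$$
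The Gaussian law with density proportional to $e^{-\xi^*H\xi}$ has covariance $H^{-1}$. So there are constants $c_0,C_0$ such that, when $\eta\le c_0$,
$$\big|\E[\xi^*A\xi\mid\Lambda,X']-\Tr(AH(\la_1)^{-1})\big|\le C_0\eta .$$
We may decrease $c_0$ so that $C_0c_0\le1/12$. The left side is always at most $CN$. By \eqref{eq:score},
$$|\varepsilon_1|\le\one_{|\la_1|\le r}\,\E\big[C_0\eta\one_{\eta\le c_0}+CN\one_{\eta>c_0}\mid\Lambda\big].$$
The three claims follow from \eqref{eq:tail} and the inequalities of Jensen and Markov.
\end{proof}

The next statement involves no matrices. Fix $1<r'<r$ and $a>0$, and let $\mathcal D=D(0,r)^n$.

\begin{proposition}[From forces to total variation]\label{prop:criterion}
Let $f$ be a smooth real function with $|f|,|\nabla f|\le K$, and $S=S_f$. Let $P$ be a probability measure on $\mathcal D$ whose density $\ell$ with respect to $\mu_n$ is smooth, positive and symmetric on $\mathcal D$. Set
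$$\mathcal E^2=\frac1N\sum_i|\dbar_i\log\ell+\dbar f(\la_i)|^2,\qquad\mathcal B=\{\mathcal E>1/6\}\cup\{\max_i|\la_i|>r'\}.$$
Assume that $\mathcal E\le N^2$, $P(\mathcal B)\le e^{-7aN}$ and $\E_Pe^{2|S|}\le e^{aN}$. Then
$$\TV(P,\mu_n^f)\le C\epsilon,\qquad\epsilon=(\E_P\mathcal E^4)^{1/4}+e^{-aN/2},$$
where $C$ depends only on $K,a,r,r'$.
\end{proposition}

\begin{proof}
Here $\E$, $\Var$ and $L^s$ refer to $\mu_n$. By Lemma \ref{lem:laplace}, every fixed exponential moment of $S$ is bounded. Put $h=\ell e^S$, extended by zero outside $\mathcal D$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:bad}
\E[h\one_{\mathcal B}]=\E_P[e^S\one_{\mathcal B}]\le e^{-3aN}.
\end{equation}
Let $\chi$ be a fixed Lipschitz function of $\max|\la_i|$, with values in $[0,1]$, equal to $1$ up to $r'$ and to $0$ beyond $(r+r')/2$.

\emph{Step 1: integrability of $h$.} Let $F=\chi\sqrt h\min(h,e^{aN})$, a compactly supported Lipschitz function. On $\mathcal D\setminus\mathcal B$, almost everywhere,
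$$\frac2N\sum_i|\dbar_iF|^2\le\frac92\mathcal E^2F^2\le\frac{F^2}8 .$$
On $\mathcal B$, the left side is at most $CN^4e^{2aN}h$. Lemma \ref{lem:poincare} and \eqref{eq:bad} give $\Var F\le\frac18\E F^2+C$.

Since $F\le(\ell e^S)^{3/2}$, Markov's inequality gives $\mu_n(F\le C_1)\ge1/2$ for some constant $C_1$. Hence $\E F\le C_1+\sqrt{2\Var F}$, and $\E F^2\le5\Var F+2C_1^2$. It follows that $\E F^2\le C$. With $\mathcal G=(\mathcal D\setminus\mathcal B)\cap\{h\le e^{aN}\}$, this and \eqref{eq:bad} yield
\begin{equation}\label{eq:good}
\E[h^3\one_{\mathcal G}]\le C,\qquad\E[h\one_{\mathcal G^c}]\le Ce^{-2aN}.
\end{equation}
In particular $P(\mathcal G^c)\le(\E_P[e^S\one_{\mathcal G^c}]\,\E_Pe^{-S})^{1/2}\le Ce^{-aN/2}$.

\emph{Step 2: $h$ is almost constant.} Lemma \ref{lem:poincare} and \eqref{eq:good} give
$$\Var(\chi\sqrt h)\le\tfrac12\E_P[e^S\mathcal E^2\one_{\mathcal G}]+CN^4e^{-2aN}\le C\epsilon^2 .$$
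The last step uses the Cauchy--Schwarz inequality and $\E_P[e^{2S}\one_{\mathcal G}]=\E[he^S\one_{\mathcal G}]\le C$. Let $m=\E[\chi\sqrt h]\le C$ and $F_1=\sqrt h\one_{\mathcal G}$. By \eqref{eq:good}, $\|F_1-m\|_{L^2}\le C\epsilon$ and $\|F_1\|_{L^6}\le C$. By H\"older's inequality,
$$\|\ell-m^2e^{-S}\|_{L^1}\le P(\mathcal G^c)+\|F_1-m\|_{L^2}\|F_1+m\|_{L^6}\|e^{-S}\|_{L^3}\le C\epsilon .$$
Normalizing $m^2e^{-S}$ at most doubles this error.
\end{proof}

We can now prove the first two theorems.

\begin{proof}[Proof of Theorem \ref{thm:gas}]
Let $n=N-k$. Choose $\delta$ so small that $r'=1+\delta<r$, that $H>0$ on $|w|\le r+\delta$, and that $|\theta_j|>r+2\delta$. This is possible since $H(\theta_j)$ is not positive definite. Let $\mathcal Z$ be the set of $z$ matched with the $\theta_j$ within distance $\delta$. Fix a smooth cutoff $\psi$, equal to $1$ on $D(0,r)$ and supported in $D(0,r+\delta)$. For $z\in\mathcal Z$, put
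$$g_z(w)=-\psi(w)\sum_j\log|w-z_j|^2,\qquad f_z=g_z+\psi V .$$
These functions and their gradients are bounded uniformly in $z$.

The law $P_z(\,\cdot\mid\mathcal D)$ has density proportional to $\mathcal L(\la,z)\prod_{i,j}|\la_i-z_j|^2$ with respect to $\mu_n$. For this law and $f=f_z$, we therefore have $\mathcal E^2=N^{-1}\sum_{i\le N}|\varepsilon_i|^2$, a symmetric function of the whole spectrum. By Lemma \ref{lem:location} and Proposition \ref{prop:force}, there is $a>0$ such that
$$\mathcal E\le CN,\qquad\E\mathcal E^4\le CN^{-2},\qquad\PP\big(\{z\notin\mathcal Z\}\cup\mathcal B\big)\le e^{-8aN}.$$

Next, $|S_{f_z}|\le CNd_N+o(N)$ uniformly in $z\in\mathcal Z$, where $d_N$ now refers to $X$. The weight \eqref{eq:tilt} has second moment $e^{2N\|A\|_2^2}$ under $\PP_0$. By the Cauchy--Schwarz inequality, (F2) remains true under $\PP$. As $d_N$ is bounded, $\E[e^{2|S_{f_z}|}\one_{z\in\mathcal Z}]\le e^{o(N)}$.

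By Markov's inequality, outside a set of $z$ of probability at most $e^{-cN}$,
$$z\in\mathcal Z,\qquad P_z(\mathcal B)\le\tfrac12e^{-7aN},\qquad\E_{P_z}e^{2|S_{f_z}|}\le\tfrac12e^{aN}.$$
Since $\mathcal D^c\subset\mathcal B$, Proposition \ref{prop:criterion} applies to $P_z(\,\cdot\mid\mathcal D)$. We have $\nu_z=\mu_n^{f_z}(\,\cdot\mid\mathcal D)$, and this conditioning at most doubles the distance to a law supported in $\mathcal D$. Thus
$$\TV(P_z,\nu_z)\le C(\E_{P_z}\mathcal E^4)^{1/4}+Ce^{-aN/2}.$$
We average over $z$ with Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:values}]
We keep these notations, with $k=1$. By Lemma \ref{lem:laplace}, the measures $\mu_n^{f_z}$ and $\mu_n^{g_z}$ give mass $1-o(1)$ to $\mathcal D$, and move by $O(|z-\theta|)$ in total variation when $z$ is replaced by $\theta$. So, by Theorem \ref{thm:gas}, $\TV(P_z,\mu_n^{g_\theta+\psi V})\to0$ in probability.

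The bulk of $G$ conditioned on $\la_1=z$ has law proportional to $\prod|\la_i-z|^2\mu_n$. This is the determinantal process of the polynomials of degree less than $N$ that vanish at $z$. Its intensity is at most that of $\mu_N$, so it also gives mass $1-o(1)$ to $\mathcal D$. On $\mathcal D$ it is proportional to $\mu_n^{g_z}$. It remains to compare $\mu_n^{g_\theta+\psi V}$ with $\mu_n^{g_\theta}$.

By (F3), the pair $(S_{g_\theta},S_{\psi V})$ has a Gaussian limit under $\mu_n$, and its exponential moments converge by Lemma \ref{lem:laplace}. An exponential tilt of a Gaussian vector changes only its mean. The separation is therefore the variance in (F3) of $\psi V$.

To compute it, let $\phi(w)=(1-\bar\theta w)/(\theta-w)$, an automorphism of $\DD$. Expanding the $2\times2$ determinant gives
$$\det H(w)=|\theta-w|^2+(1+\tau^2-|\theta|^2)(1-|w|^2)=|\theta-w|^2\big(\kappa-(\kappa-1)|\phi(w)|^2\big).$$
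Accordingly, write $V=V_1+V_2$. The function $V_1=\log|\theta-w|^2$ is harmonic and $V_2$ vanishes on the circle, so there is no cross term. The contribution of $V_1$ is
$$\frac1\pi\int_\DD\frac{\dd^2w}{|\theta-w|^2}+\sum_{m\ge1}\frac1{m|\theta|^{2m}}=2\log q .$$
By conformal invariance of the Dirichlet integral, that of $V_2$ is
$$\int_0^1\frac{(\kappa-1)^2s}{(\kappa-(\kappa-1)s)^2}\,\dd s=\kappa-1-\log\kappa.\qedhere$$
\end{proof}

\section{What the bulk eigenvectors know}\label{sec:vectors}

Both models are invariant under transposition, so we may observe left eigenvectors. Those of $\la_2,\dots,\la_N$ span $R_1^\perp$. Knowing them and their eigenvalues amounts to knowing this hyperplane and the compression $X'$ of $X$ to it. The hyperplane is uniformly distributed in both models. By unitary invariance, it is equivalent to observe $X'$ in a uniformly random orthonormal basis, as we do from now on.

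Let $n=N-1$, let $G'$ have law $\gamma_n$, and put $D_z(M)=|\det(I-M/z)|^2$. For a $2\times2$ matrix $B$, let $\widetilde B$ be the conjugate of $B\oplus0$ by an independent Haar unitary matrix of size $n$. Let $\pi_{z,B}$ be the law of $G'+\widetilde B$, weighted by $D_z$ and normalized. By Lemma \ref{lem:deflation} with $A=0$, the compression in the conditioned model is a matrix $\widehat G$ of law $\pi_{\theta,0}$.

Our statistics are sums over cycles. For a word $\omega\in\{1,*\}^m$, write $\omega(B)=B^{\omega_1}\cdots B^{\omega_m}$ and
$$Z_\omega(M)=\sum_{i_1,\dots,i_m\text{ distinct}}(M^{\omega_1})_{i_1i_2}\cdots(M^{\omega_m})_{i_mi_1}-c_\omega,$$
where $c_\omega$ is chosen so that $\E Z_\omega(G')=0$. Note that $\overline{Z_\omega}=Z_{\omega^*}$, where $\omega^*$ is the adjoint word. Part (c) below is the argument of \cite{BCG}.

\begin{lemma}[Cycles]\label{lem:cycles}
\leavevmode
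\begin{enumerate}
\item[(a)] The $Z_\omega(G')$ converge jointly to a centered Gaussian family $(\zeta_\omega)$. The covariance $\E\zeta_\omega\overline{\zeta_{\omega'}}$ is the number of cyclic rotations taking $\omega$ to $\omega'$.
\item[(b)] If $B_N\to B$, then $Z_\omega(G'+\widetilde B_N)-Z_\omega(G')\to\Tr\omega(B)$ in probability.
\item[(c)] The variables $D_\theta(G')$ are uniformly integrable. Jointly with (a), they converge to $\exp\big(-2\re\sum_m\zeta_{1^m}/(m\theta^m)\big)$, where $1^m=(1,\dots,1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Attach the pair $(G'_{ij},G'_{ji})$ to the edge $\{i,j\}$, and $G'_{ii}$ to the loop at $i$. The centered term of a cycle has mean zero in the variable of each of its edges. Expand a mixed moment of total length $l$ over tuples of cycles. Each term is $O(N^{-l/2})$, and vanishes unless every edge lies in at least two cycles. So there are at most $l/2$ vertices, and only terms with exactly $l/2$ survive.

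In these terms each vertex lies in exactly two cycles, which have the same edges at that vertex. The cycles thus coincide in disjoint pairs, which is Wick's formula. For $i\ne j$ and $\alpha,\beta\in\{1,*\}$, the entry $(G'^\alpha)_{ij}$ has covariance $\delta_{\alpha\beta}/N$ with $(G'^\beta)_{ij}$, and zero with $(G'^\beta)_{ji}$. This gives the stated covariance.

(b) With probability tending to one, all entries of $\widetilde B_N$ are at most $N^{-1}\log^2N$ in modulus. Condition on such a matrix and expand. The terms without $G'$ sum to $\Tr\omega(B_N)+o(1)$.

Now fix the positions of $j$ factors $G'$, with $1\le j<m$. They occupy distinct edges and cover at least $j+1$ vertices. Two terms are orthogonal unless these edges agree. The second moment of their sum is at most
$$CN^m\,N^{m-j-1}\,N^{-j}(N^{-1}\log^2N)^{2(m-j)}\longrightarrow0 .$$

(c) The terms of $\Tr G'^m$ with a repeated index have a sum of second moment $O(N^{m-1}N^{-m})$. So $\Tr G'^m-Z_{1^m}(G')\to0$. The coefficients of $s\mapsto\det(I-sG')$ are orthogonal with second moments at most one, and each is a fixed polynomial in these traces, by Newton's identities. This gives the convergence in law. The limit has mean $\exp(\sum_m|\theta|^{-2m}/m)=q$. By Lemma \ref{lem:det} the means converge, which gives uniform integrability.
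\end{proof}

By (c), statement (b) remains true with $\widehat G$ in place of $G'$. So does (a), except that the limit has a deterministic nonzero mean.

\begin{proposition}[The mirror perturbation]\label{prop:mirror}
In the induced model, let $u$ be associated with the outlier $\la_1$, and $B_N=A_u$. Then $B_N$ converges in probability to a rank-one matrix $B$ with
\begin{equation}\label{eq:B}
\Tr B=1/\bar\theta,\qquad\|B\|^2=(\kappa-1)/q .
\end{equation}
The law of $X'$ given $(\la_1,u)$ is at total variation distance $o(1)$, in probability, from $\pi_{\theta,B_N}$ and from the law of $\widehat G+\widetilde B_N$ for this value of $B_N$.
\end{proposition}

\begin{proof}
The right eigenvector is proportional to $\bR(\la_1)Jx$, so $uu^*\to xx^*/q$ by \eqref{eq:iso}. Hence $B=\tau(\Sigma x)(\Sigma y)^*$, where $\Sigma=(I-xx^*/q)^{1/2}$. We have $\Sigma^2x=|\theta|^{-2}x$ and $\|\Sigma y\|^2=1-|\theta|^2/(q\tau^2)$, which gives \eqref{eq:B}.

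Taking $\la_1$ to be the outlier amounts to restricting \eqref{eq:density} to the event that $X'$ has spectral radius less than $|\la_1|$. So the conditional law of $X'$ is $\pi_{\la_1,B_N}$ conditioned on this event. It suffices to treat deterministic sequences $z_N\to\theta$ and $B_N\to B$. By \eqref{eq:factor} and unitary invariance,
\begin{equation}\label{eq:weights}
D_{z_N}(G'+\widetilde B_N)-q^{-2}D_\theta(G')\xrightarrow{L^1}0 .
\end{equation}
Thus $\pi_{z_N,B_N}$ and $\pi_{\theta,B_N}$ are both at distance $o(1)$ from the law of $\widehat G+\widetilde B_N$.

The eigenvalues of $B$ lie in $\DD$. By \eqref{eq:iso} and \eqref{eq:sylvester}, the spectral radius of $G'+\widetilde B_N$ is less than $|z_N|$ with probability tending to one. By Lemma \ref{lem:cycles}(c), the same is true with $\widehat G$. The conditioning is therefore negligible.
\end{proof}

Similarly, \eqref{eq:factor} gives $\TV(\pi_{z_N,0},\pi_{\theta,0})\to0$, so the exact position of a conditioned outlier does not matter. It remains to decide when $B$ can be detected.

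\begin{proof}[Proof of Theorem \ref{thm:vectors}]
Consider the self-adjoint operator $\mathcal T(K)=B^*KB+BKB^*$ on $2\times2$ matrices. Write $B=\|B\|x_0y_0^*$ with unit vectors $x_0,y_0$. The range of $\mathcal T$ is spanned by $x_0x_0^*\pm y_0y_0^*$, on which it acts as $|\Tr B|^2\pm\|B\|^2$. By \eqref{eq:B}, its eigenvalues are $0$, $0$ and
$$t_+=1-\frac{2-\kappa}q,\qquad t_-=1-\frac\kappa q,\qquad\text{with }|t_-|\le t_+ .$$
Define the real statistics and the constants
$$\Gamma_m=\frac1m\sum_{\omega\in\{1,*\}^m}\overline{\Tr\omega(B)}\,Z_\omega,\qquad
s_m=\frac1m\sum_{\omega\in\{1,*\}^m}|\Tr\omega(B)|^2=\frac{\Tr\mathcal T^m}m=\frac{t_+^m+t_-^m}m .$$
By Lemma \ref{lem:cycles}, the $\Gamma_m(G')$ converge to independent variables $\Gamma_m^\infty$ of law $\mathcal N(0,s_m)$. Adding $\widetilde B_N$ shifts $\Gamma_m$ by $s_m+o(1)$.

\emph{The case $\kappa\ge2$.} Here $t_+\ge1$, so $\sum s_m=\infty$. By Proposition \ref{prop:mirror}, $\sum_{m\le d}\Gamma_m(X')$ has a Gaussian limit in both models. Its variance and the difference of its two means both equal $\sum_{m\le d}s_m$. Letting $d\to\infty$ shows that the total variation distance tends to $1$.

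\emph{The case $\kappa<2$.} Here $t_+<1$, and
$$\sum_ms_m=-\log\big((1-t_+)(1-t_-)\big)=\sigma_2^2 .$$
Let $\mathcal M_B$ be the density of $G'+\widetilde B$ with respect to $\gamma_n$. If $B_N,B_N'\to B$, Gaussian integration gives
$$\E[\mathcal M_{B_N}(G')\mathcal M_{B_N'}(G')]=\E\exp\big(2N\re\Tr(B_N^*KB_N'K^*)\big),$$
where $K$ is the $2\times2$ corner of a Haar unitary matrix of size $n$. The density of $K$ on $\{\|K\|<1\}$ is proportional to $\det(I-KK^*)^{n-4}\le e^{-(n-4)\|K\|_2^2}$. The exponent above is at most $N(t_++o(1))\|K\|_2^2$. After rescaling $K$ by $\sqrt N$, dominated convergence gives the limit $\det(I-\mathcal T)^{-1}=e^{\sigma_2^2}$. Hence
\begin{equation}\label{eq:second}
\E\mathcal M_B(G')^2\to e^{\sigma_2^2},\qquad\|\mathcal M_{B_N}-\mathcal M_B\|_{L^2(\gamma_n)}\to0 .
\end{equation}

Let $\mathcal M_\infty$ be a subsequential limit in law of $\mathcal M_B(G')$, jointly with the $Z_\omega(G')$. For bounded continuous $F$, we have $\E[\mathcal M_B(G')F(\Gamma(G'))]=\E F(\Gamma(G'+\widetilde B))$, where $\Gamma=(\Gamma_1,\dots,\Gamma_d)$. By \eqref{eq:second} we may pass to the limit, and obtain
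$$\E[\mathcal M_\infty\mid\Gamma_1^\infty,\dots,\Gamma_d^\infty]=\exp\sum_{m\le d}\big(\Gamma_m^\infty-s_m/2\big).$$
The second moment of the right side tends to $e^{\sigma_2^2}$ as $d\to\infty$, while $\E\mathcal M_\infty^2\le e^{\sigma_2^2}$ by Fatou's lemma. This forces
\begin{equation}\label{eq:limit}
\mathcal M_\infty=\exp\Big(\sum_m\Gamma_m^\infty-\sigma_2^2/2\Big).
\end{equation}

It remains to restore the weight $D_\theta$. By \eqref{eq:weights} and Lemma \ref{lem:cycles}(c), it is uniformly integrable under the laws of $G'+\widetilde B_N$ and $G'+\widetilde B$, and its mean tends to $1/q$. With \eqref{eq:second}, this has two consequences.

First, $\TV(\pi_{\theta,B_N},\pi_{\theta,B})\to0$. By Proposition \ref{prop:mirror}, we only have to compare $\pi_{\theta,B}$ with $\pi_{\theta,0}$.

Second, $D_\theta\mathcal M_B$ is uniformly integrable under $\gamma_n$. So the likelihood ratio
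$$\frac{\dd\pi_{\theta,B}}{\dd\pi_{\theta,0}}=\mathcal M_B\,\frac{\E D_\theta(G')}{\E[D_\theta(G')\mathcal M_B(G')]}$$
converges under $\pi_{\theta,0}$ to a variable of mean one. By \eqref{eq:limit} and Lemma \ref{lem:cycles}(c), the logarithm of this variable is Gaussian with variance $\sigma_2^2$. Its mean is then $-\sigma_2^2/2$.
\end{proof}

\section{Conclusion: comments on the mechanism and its scope}

The conclusion of \cite{DFT} suggests that the size of a diagonal overlap is governed by the distances to the other eigenvalues. Theorem \ref{thm:values} is compatible with this as a rule for orders of magnitude, but shows that it cannot give the constant. Two contiguous bulks can accompany outliers whose overlaps differ by an arbitrarily large fixed factor.

The trace left by an induced outlier is the mirror perturbation. For $G+tvv^*$ it is Hermitian, of strength $1/t$, which is always too weak to create a second outlier. It does, however, add a spike $\sqrt2/t$ to $(X'+X'^*)/\sqrt2$. The value $t=\sqrt2$ is where this spike reaches the usual threshold for GUE matrices.

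Our proofs use complex Gaussian entries and a perturbation that does not depend on $N$. We make no claim for other entry distributions or for outliers approaching the unit circle, and we do not claim that the rate in Theorem \ref{thm:gas} is optimal.

\section{Appendix: two estimates on the Ginibre gas}

The first lemma is due to Chafa\"i \cite{Cha} and Suzuki \cite{Suz}. We recall the short proof in our normalization.

\begin{lemma}[Poincar\'e inequality]\label{lem:poincare}
If $F:\C^n\to\mathbb R$ is bounded, Lipschitz and symmetric, then
$$\Var_{\mu_n}F\le\frac2N\,\E_{\mu_n}\sum_i|\dbar_iF|^2 .$$
\end{lemma}

\begin{proof}
Assume that $\E F=0$. For the weight $e^{-N\sum|\la_i|^2}$, expansion in complex Hermite polynomials shows that the squared $L^2$ distance from a function $g$ to the holomorphic polynomials is at most $N^{-1}\sum\|\dbar_ig\|^2$. Take $g=F\Delta$. Its holomorphic projection is antisymmetric, so it is a limit of polynomial multiples of $\Delta$. Hence, in $L^2(\mu_n)$, the squared distance from $F$ to the holomorphic polynomials is at most $N^{-1}\E\sum|\dbar_iF|^2$.

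By rotation invariance, the constants, the holomorphic polynomials without constant term, and their conjugates form three orthogonal spaces. As $F$ is real, its projections on the closures of the last two have equal norms. The squared distance is thus at least $\E F^2/2$.
\end{proof}

The second lemma uses a trace inequality of the type found in \cite{LS}.

\begin{lemma}[Linear statistics]\label{lem:laplace}
If the real functions $f,g$ and their gradients are bounded by $K$, then
$$1\le\E_{\mu_n}e^{S_f}\le C_K,\qquad\TV(\mu_n^f,\mu_n^g)\le C_K\|\nabla f-\nabla g\|_\infty .$$
\end{lemma}

\begin{proof}
The lower bound is Jensen's inequality. Let $h=e^f$, and let $\Pi$ be the rank $n$ projection defining the determinantal process $\mu_n$. Take an orthonormal eigenbasis $(\phi_j)$ of $\Pi h\Pi$ on the range of $\Pi$, with eigenvalues $a_j=\int h|\phi_j|^2$. Then $\E\prod h(\la_i)=\prod a_j$. By Taylor's formula for the logarithm at $a_j$,
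$$\log\E e^{S_f}=\sum_j\int(\log a_j-\log h)|\phi_j|^2\le\frac{e^{2K}}2\sum_j\int(h-a_j)^2|\phi_j|^2 .$$
The last sum equals $\Tr\Pi h^2\Pi-\Tr(\Pi h\Pi)^2=\Var\sum h(\la_i)$, which is bounded by Lemma \ref{lem:poincare}. The second claim follows from $|e^{-S_f}-e^{-S_g}|\le|S_{f-g}|(e^{-S_f}+e^{-S_g})$, the Cauchy--Schwarz inequality and Lemma \ref{lem:poincare}.
\end{proof}

\end{document}
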